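# Which neuronal nonlinearities support working memory: an exact criterion for networks with cosine connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network that remembers the direction of a cue needs two kinds of stable state at the same background input: a homogeneous baseline and a bump of activity. We determine exactly which neuronal transfer functions $g$ allow this in the one-population ring model with interaction $J_0+J_1\cos\theta$, when inhibition dominates ($J_0\le -J_1<0$). For any nonnegative, nondecreasing, continuous and piecewise smooth $g$, the two states coexist for some overall coupling strength and background input if and only if $(g')^{-\gamma}$ is not convex, where $\gamma=(2|J_0|-J_1)/(2|J_0|+J_1)$. In this regime accelerating power laws and the usual sigmoids never support memory, while every unbounded nonconvex transfer function does. For saturating transfer functions we classify all cosine profiles. The transfer function of the leaky integrate-and-fire neuron, with white noise and no refractory period, meets the criterion exactly below an explicit noise level. We then treat rate equations for balanced networks with weakly modulated connectivity. With untuned inhibition, memory is possible on the ring exactly when the reciprocal of the excitatory gain is not convex. With tuned, fast inhibition it is possible for all smooth transfer functions of positive gain. Finally, in one population with a convex transfer function of bounded gain, global excitation can erase the memory exactly when $J_0<0$.

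**Keywords:** Spatial working memory, ring model, bistability, neuronal transfer functions, balanced networks

## Introduction

When a monkey has to remember the location of a cue, many prefrontal neurons keep a direction-selective change in firing rate throughout the delay [2]. Attractor models explain this by the coexistence of a homogeneous state with a ring of bump states [3]. The ring model with threshold-linear neurons produces bumps [4], but coexistence needs a further nonlinearity.

Suarez-Perez, Harish and Hansel [1] asked which nonlinearities of the neuronal transfer function (TF) can play this role. They obtained coexistence with piecewise-linear TFs whose slope either increases or decreases at a corner. The first kind was meant to represent the power-law acceleration of noisy neurons near threshold. They also studied erasure by global excitation, and argued that neuronal nonlinearities are of no use for memory in a balanced network.

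Other global results also concern special nonlinearities. Step functions and steep sigmoids were treated by Amari and by Kishimoto and Amari [5, 6]. Rubin and Troy studied bumps without recurrent excitation [7]. For smooth TFs on the ring, there are local bifurcation analyses and stability formulas for a given bump [8, 9]. With the mean activity held fixed, the steady-state equation also describes aggregation and diffusion on a sphere. It has been analyzed there for the exponential [10] and recently for pure powers [11–13]. Sharp conditions on the interaction kernel are known for the exponential [14]. To our knowledge, no necessary and sufficient condition on the nonlinearity itself was known in either setting.

In this paper we give such a condition for one-population networks with cosine connectivity in which inhibition dominates. It is the failure of convexity of one explicit power of the gain $g'$. When that power is convex, a stable baseline attracts every initial activity profile, so bumps of all amplitudes are excluded at once. We then apply the condition to the integrate-and-fire TF and to weakly modulated balanced networks. We close with the erasure problem for convex TFs of bounded gain. All proofs are in the Methods.

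## Results

### The model

Neurons are labeled by a preferred direction $\xi$ on the unit sphere of $\mathbb R^d$, $d\ge2$. The ring is the case $d=2$. With $\langle\cdot\rangle$ the uniform average over $\xi$, the dynamics is

$$
\tau\dot m(\xi)=-m(\xi)+g\big(C+J_0m_0+J_1\,\mathbf m_1\!\cdot\xi\big),\qquad m_0=\langle m\rangle,\quad \mathbf m_1=\langle m\,\xi\rangle, \tag{1}
$$

where $J_1>0$. For $d=2$ this is the one-population model of [1].

A **TF** is a continuous, nondecreasing, nonconstant function $g:\mathbb R\to[0,\infty)$ that is $C^1$ except at finitely many corners. At a corner $g'$ has finite one-sided limits, and we define $g'$ there as the smaller one. A TF is **saturating** if it is bounded and $xg'(x)\to0$ as $|x|\to\infty$. We set $0^{-\gamma}=+\infty$ and allow convex functions to take this value.

A **bump** is a steady state with $\mathbf m_1\neq0$. The order parameters $(m_0,\mathbf m_1)$ obey a closed system. A steady state is **stable** if all eigenvalues of this system have negative real part, apart from the $d-1$ zero eigenvalues that rotate a bump. A homogeneous state whose input is a corner is not counted as stable.

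Fix a connectivity profile $(j_0,j_1)$ with $j_1>0$. We say that $g$ **supports working memory (WM)** with this profile if, for some $\lambda>0$ and $C\in\mathbb R$, the network with $(J_0,J_1)=\lambda(j_0,j_1)$ has both a stable homogeneous state and a stable bump.

### Classification for one population

We call the profile **inhibition-dominated** if $j_0\le-j_1$, that is, if the net interaction is nowhere positive. The homogeneous state is then unique. We put

$$
\varepsilon=\frac{j_1}{|j_0|}\in(0,1],\qquad \gamma=\frac{2-\varepsilon}{d+\varepsilon}. \tag{2}
$$

**Theorem 1.** *Let $g$ be a TF.*

*(a) With an inhibition-dominated profile, $g$ supports WM if and only if $(g')^{-\gamma}$ is not convex on $\mathbb R$.*

*Suppose that it is convex, and take any $\lambda$ and $C$ for which the input $x$ of the homogeneous state is not a corner. If $J_1g'(x)<d$, this state attracts every bounded nonnegative initial profile. If $J_1g'(x)>d$, there is exactly one bump up to rotation, and it is stable.*

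*(b) If $-j_1<j_0<j_1/(d-1)$ and $g$ is saturating, then $g$ supports WM.*

*(c) If $j_0\ge j_1/(d-1)$, no bump is stable.*

Part (a) is the main result. Parts (b) and (c) follow classical lines [5, 6] and complete the classification for saturating TFs.

**Corollary 1.** *For every inhibition-dominated profile:*

*(i) A TF with log-concave gain does not support WM. This covers $\max(x,0)^n$ for $n\ge1$, the exponential, softplus, logistic and error-function TFs, and all their convolutions with Gaussians.*

*(ii) A TF whose gain jumps between two positive values supports WM. So does every unbounded TF that is not convex.*

Between these classes the exponent matters. For $g(x)=x/(1+x)$ on $x>0$, with $g=0$ elsewhere, we have $(g')^{-\gamma}=(1+x)^{2\gamma}$ on $x>0$. Among inhibition-dominated rings, this TF supports WM exactly when $\varepsilon>2/3$.

### The integrate-and-fire transfer function

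Consider the neuron $\tau_m\dot V=-V+x+\sigma\sqrt{2\tau_m}\,\eta(t)$, where $\eta$ is unit white noise. It has threshold $V_t$, reset $V_r<V_t$ and no refractory period. The parameter $\sigma>0$ is the standard deviation of the free membrane potential. Let $g_\sigma(x)$ be the stationary firing rate.

**Theorem 2.** *Let $\sigma_c=(V_t-V_r)/\sqrt{12}$. If $\sigma\ge\sigma_c$, then $g_\sigma'$ is log-concave. If $\sigma<\sigma_c$, then $(g_\sigma')^{-\gamma}$ is not convex for any $\gamma\in(0,1]$. Hence, in the rate model (1) with any inhibition-dominated profile, $g_\sigma$ supports WM if and only if $\sigma<\sigma_c$.*

### Balanced networks

We now take two populations $X\in\{E,I\}$, with TFs that are $C^1$ and have positive gain:

$$
\begin{aligned}
\tau_X\dot m_X&=-m_X+g_X(a_X+\mathbf b_X\!\cdot\xi),\\
a_X&=\sqrt K\,\big(C_X+J_0^{XE}m_0^E-J_0^{XI}m_0^I\big),\\
\mathbf b_X&=J_1^{XE}\mathbf m_1^E-J_1^{XI}\mathbf m_1^I .
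\end{aligned} \tag{3}
$$

Here $K$ represents the number of inputs per neuron. The untuned couplings have the balanced scaling of [15]. The tuned couplings are weaker by a factor $\sqrt K$, as in the memory network of Roudi and Latham [16]. We fix any $J_0^{XY}>0$ satisfying the usual condition $J_0^{EI}J_0^{IE}>J_0^{EE}J_0^{II}$. The free parameters are $C_X\in\mathbb R$, $J_1^{XY}\ge0$ and $\tau_X>0$, all independent of $K$.

The network has **balanced WM** if for all large $K$ it has a homogeneous state and a bump with two properties:

1. Their inputs $(a_X,\mathbf b_X)$ have finite limits as $K\to\infty$, and the limit of $\mathbf b_E$ is nonzero for the bump.
2. The real parts of their eigenvalues, rotations excepted, stay below a negative constant.

**Theorem 3.** *(a) Balanced WM can be obtained with $J_1^{EI}=0$ if and only if $(g_E')^{-2/d}$ is not convex.*

*(b) With $J_1^{EI},J_1^{IE}>0$ and $\tau_I/\tau_E$ small enough, balanced WM can be obtained for every such pair of TFs, at any prescribed limiting baseline rates $g_E(x_E)$ and $g_I(x_I)$.*

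### Switch-off by global excitation

We return to (1) and replace $C$ by $C+I(t)$. We call $I$ a **global excitation** if it is nonnegative, piecewise constant and zero after a finite time.

**Theorem 4.** *Let $g$ be a convex TF with bounded gain. Suppose that (1) has a stable homogeneous state and a stable bump, and start from the bump. Some global excitation leads to convergence to a homogeneous state if and only if $J_0<0$. When $J_0<0$, every sufficiently strong rectangular pulse of any prescribed duration does so.*

## Discussion

### Interpretation of the criterion

In the inhibition-dominated regime, neither acceleration nor saturation of the TF is enough for memory. The relevant quantity involves the third derivative. For $g\in C^3$ with positive gain, WM is possible exactly when $g'g'''>(1+\gamma)(g'')^2$ somewhere. This is the condition for a subcritical bifurcation of the baseline. Theorem 1 shows that if no such bifurcation exists, then no bump of any amplitude can coexist with a stable baseline.

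The expansive example of [1] has $J_0=-1.5$ and $J_1=1.2$, so $\gamma=3/7$. Its piecewise-linear TF supports WM by Corollary 1(ii). By Corollary 1(i), the power laws that it represents do not, at any coupling strength or background input. A piecewise-linear approximation can therefore create a memory that the approximated neuron does not have.

### Relation to balanced networks

Balance fixes the mean rates through linear equations, which has motivated memory mechanisms based on short-term plasticity [1, 17]. With weak modulation, however, the shape of the activity profile still depends on the TFs. Roudi and Latham used this to store discrete patterns with logistic neurons and unstructured inhibition [16]. Theorem 3(a) shows that the same ingredients cannot store a direction with cosine connectivity. Tuned inhibition removes the obstruction. The tuned part of the inhibitory activity cannot exceed the mean inhibitory rate, which balance holds fixed. It can therefore suppress small modulations while letting large ones persist.

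### Scope

The results concern cosine connectivity and rate equations with fixed TFs. They do not address spike synchrony or the size of the bistable region. We have not classified non-saturating TFs for the profiles of Theorem 1(b), or two populations with different TFs at finite coupling.

## Methods

### Steady states and their stability

Fix a unit vector $e$ and let $z=\xi\cdot e$. Its density on $(-1,1)$ is $\varrho(z)\propto(1-z^2)^{(d-3)/2}$. For Lipschitz $\varphi$, integration by parts gives

$$
(d-1)\langle z\varphi(z)\rangle=\langle(1-z^2)\varphi'(z)\rangle . \tag{4}
$$

For a weight $w(z)\ge0$ define

$$
w_k=\langle z^kw\rangle,\qquad S=\frac{w_0-w_2}{d-1},\qquad A=w_2-S=w_0-dS .
$$

Unless stated otherwise, $w(z)=g'(a+bz)$. The functions $M_k(a,b)=\langle z^kg(a+bz)\rangle$ are $C^1$ for $b>0$, with $\partial_aM_k=w_k$ and $\partial_bM_k=w_{k+1}$. By (4), $M_1=bS$.

By symmetry $\mathbf m_1$ stays on a fixed line. Writing $\mathbf m_1=m_1e$, we get the planar system

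$$
\tau\dot m_k=-m_k+M_k(a,b)\quad(k=0,1),\qquad a=C+J_0m_0,\quad b=J_1m_1 . \tag{5}
$$

Convergence of $(m_0,m_1)$ implies convergence of the whole profile, by (1). At a bump we may take $b>0$, and then $J_1S=1$. In units of $1/\tau$, the directions orthogonal to $e$ have eigenvalue $J_1S-1=0$. The other two eigenvalues are those of

$$
\Gamma\,\mathrm{diag}(J_0,J_1)-\mathrm{Id},\qquad \Gamma=\begin{pmatrix}w_0&w_1\\w_1&w_2\end{pmatrix}. \tag{6}
$$

The matrix $\Gamma$ is positive semidefinite. A homogeneous state with a non-corner input $x$ is stable exactly when $J_0g'(x)<1$ and $J_1g'(x)<d$.

**Reduction to one equation.** Let $J_0=-\kappa$ and $J_1=\varepsilon\kappa$, with $0<\varepsilon\le1$. The homogeneous input is the unique solution of $x+\kappa g(x)=C$. For $b\ge0$ let $a(b)$ be the unique solution of

$$
M_0(a,b)-g(x)+(a-x)/\kappa=0 . \tag{7}
$$

Monotonicity of $g$ gives $|a(b)-x|\le b$. Also $|a'|=|w_1|/(w_0+1/\kappa)\le1$, so the input ranges $[a(b)-b,\,a(b)+b]$ increase with $b$. Define

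$$
\Phi(b)=M_1(a(b),b),\qquad u(b)=1-\frac{J_1\Phi(b)}{b}=1-J_1S .
$$

Then

$$
\Phi'=w_2-\frac{w_1^2}{w_0+1/\kappa}, \tag{8}
$$

and $u(0^+)=1-J_1g'(x)/d$ if $x$ is not a corner. When $g$ is $C^1$ with positive gain, these definitions also make sense for $1/\kappa=0$, with $x$ and $J_1$ as parameters. We call this the case $\varepsilon=0$.

For $\varepsilon>0$, bumps correspond to the positive zeros of $u$. At such a zero, (6) has determinant $(1+\kappa w_0)\,b\,u'(b)$. Since $\det(\Gamma\,\mathrm{diag}(J_0,J_1))\le0$, the eigenvalues of (6) are real and one is at most $-1$. Hence *the bump is stable exactly when $u'(b)>0$.*

Moreover,

$$
u(b)>0\quad\text{for }b>\kappa g(C). \tag{9}
$$

Indeed, $u(b)\le0$ gives $b\le J_1M_1\le\kappa M_0=C-a$. Then $a+b\le C$, so $M_0\le g(C)$ and $b\le\kappa g(C)$.

### A sharp moment inequality

**Lemma 1.** *Let $0\le\varepsilon\le1$ and $p=(d+\varepsilon)/(2-\varepsilon)$. Let $w\ge0$ be bounded on $[-1,1]$, with $w^{-1/p}$ convex. Then*

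$$
D:=w_1^2-A\,(w_0+\varepsilon S)\ \ge\ 0 .
$$

*If $\varepsilon>0$ and $w_0>0$, equality holds exactly when $w$ is constant almost everywhere, or $\varepsilon=1$ and $w^{-1/p}$ is affine almost everywhere.*

*Proof. Step 1: the weights $w=(1-rz)^{-p}$, $0\le r<1$.* Write $\vartheta=r\,\partial_r$, so that $\vartheta w=z\,\partial_zw$. We have

$$
A=\vartheta S,\qquad w_1=r(A+pS),\qquad \vartheta w_0=r(\vartheta+p)w_1 .
$$

The first two identities are (4) with $\varphi=zw$ and $\varphi=(1-rz)w$. The third follows by averaging $(1-rz)\partial_rw=pzw$. Since $w_0=A+dS$, they give

$$
(\vartheta+2p)w_1^2=2(A+pS)(\vartheta A+dA).
$$

Put $k=d+\varepsilon=p(2-\varepsilon)$. Then $A(w_0+\varepsilon S)=A^2+kAS$, and

$$
(\vartheta+2p)(A^2+kAS)=(2A+kS)\,\vartheta A+(2p+k)A^2+2pkAS .
$$

Subtracting, and writing $y=r^2$, we obtain

$$
(\vartheta+2p)D=\varepsilon\big[pS(\vartheta A-2A)-(p+2)A^2\big]=4\varepsilon y^2\big[pSS_{yy}-(p+2)S_y^2\big]. \tag{10}
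$$

To find the sign, let $(\cdot)_n$ denote the rising factorial. Expand $w$ in powers of $r$ and use $\langle z^{2n}\rangle=(1/2)_n/(d/2)_n$. This gives

$$
S=\frac1d\sum_{n\ge0}\frac{(p/2)_n}{n!}\,\frac{((p+1)/2)_n}{(d/2+1)_n}\,y^n .
$$

The condition $\varepsilon\le1$ is equivalent to $p\le d+1$. So the last fraction is the $n$th moment of a random variable $U\in[0,1]$. For $\varepsilon<1$, $U$ has the beta distribution with parameters $(p+1)/2$ and $(d+1-p)/2$. For $\varepsilon=1$, $U=1$. Thus $S=d^{-1}\,\mathbb E(1-yU)^{-p/2}$, which is Euler's integral representation. By the Cauchy–Schwarz inequality,

$$
\big(\mathbb E[U(1-yU)^{-p/2-1}]\big)^2\le\mathbb E[(1-yU)^{-p/2}]\;\mathbb E[U^2(1-yU)^{-p/2-2}].
$$

This says that the last bracket in (10) is nonnegative. It is positive for $\varepsilon<1$ and zero for $\varepsilon=1$.

Hence $r^{2p}D$ is nondecreasing and vanishes at $r=0$, so $D\ge0$. For $0<\varepsilon<1$ the inequality is strict when $r>0$. For $\varepsilon=1$, $D$ vanishes identically.

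*Step 2: general weights.* We use a crossing argument in the manner of Karlin and Novikoff [18]. The case $w_0=0$ is trivial. By scaling and reflection, assume $w_0=1$ and $0\le w_1<1$.

Let $\tilde w$ be the multiple of $(1-rz)^{-p}$ with $\tilde w_0=1$, and let $\tilde S$ be its value of $S$. Since $p\ge d/2$, the function $(1-z)^{-p}\varrho(z)$ is not integrable at $z=1$. So $\tilde w_1\to1$ as $r\to1$, and we can choose $r$ with $\tilde w_1=w_1$.

The set $\{w>\tilde w\}$ is the set where the convex function $w^{-1/p}$ lies below an affine function. It is therefore an interval. If it is empty, then $w=\tilde w$ almost everywhere. Otherwise let $z_1\le z_2$ be its endpoints. Then

$$
(w-\tilde w)(z-z_1)(z-z_2)\le0\quad\text{on }[-1,1].
$$

Averaging gives $w_2\le\tilde w_2$, that is, $S\ge\tilde S$. Equality holds only if $w=\tilde w$ almost everywhere. Finally,

$$
D=w_1^2-(1-dS)(1+\varepsilon S)
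$$

is strictly increasing in $S\ge0$, because $\varepsilon<d$. The inequality and its equality cases now follow from Step 1. ∎

### Proof of Theorem 1(a): the convex case

We have $bu'=-J_1(\Phi'-S)$. Inserting (8) and the definition of $D$ gives

$$
b\,u'(b)=\frac{J_1}{1+\kappa w_0}\,\big(\kappa D-A\,u\big). \tag{11}
$$

If $(g')^{-\gamma}$ is convex, Lemma 1 applies with $p=1/\gamma$, so $D\ge0$ for all $b>0$. The coefficients in (11) are continuous. Thus $u$, multiplied by a positive integrating factor, is nondecreasing.

Suppose that $J_1g'(x)<d$. Then $u$ is positive near $0$, hence everywhere, and there is no bump. So $g$ does not support WM.

For global attraction, note that a nonnegative profile stays nonnegative and satisfies $|\mathbf m_1|\le m_0$. All inputs are then at most $C$, so the solution is bounded. System (5) has a single equilibrium, which lies on the invariant line $m_1=0$. A periodic orbit would have to surround it and cross this line, so there is none. By the Poincaré–Bendixson theorem, the limit set of the solution contains the equilibrium. The equilibrium is asymptotically stable, so the solution converges to it.

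Suppose instead that $J_1g'(x)>d$. Then $u(0^+)<0$, and $u$ has a zero by (9). At any zero $b_*$ we have $w_0>0$, and $u'(b_*)\ge0$ by (11). If $u'(b_*)=0$, then $D=0$ at $b_*$. The equality cases of Lemma 1 pass to subintervals, and the input ranges are nested. So $D=0$ on $(0,b_*]$. Then (11) forces $u=0$ on $(0,b_*]$, contradicting $u(0^+)<0$. Hence $u'>0$ at every zero. The zero is therefore unique, and the bump is stable. ∎

### Proof of Theorem 1(a): the nonconvex case

**Lemma 2.** *Let $0\le\varepsilon\le1$ and $\gamma=(2-\varepsilon)/(d+\varepsilon)$. If $\varepsilon=0$, assume that $g$ is $C^1$ with positive gain. If $(g')^{-\gamma}$ is not convex, there are $J_1>0$, a non-corner $x$ and $b_1>0$ such that, with $1/\kappa=\varepsilon/J_1$,*

$$
J_1g'(x)<d\qquad\text{and}\qquad J_1\Phi(b_1)>b_1 .
$$

*Proof.* Define the convex function $G_x(v)=\int_0^v(v-t)\,g'(x+t)\,dt\ge0$, and let

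$$
\Psi(b)=\min_{|\alpha|\le b}\Big\{\langle G_x(\alpha+bz)\rangle+\frac{\alpha^2}{2\kappa}\Big\}.
$$

By (7) the minimum is attained at $\alpha=a(b)-x$. Hence $\Psi(0)=0$ and $\Psi'=\Phi$. It suffices to find $x$, $J_1$ and $b$ with

$$
J_1g'(x)\le d,\qquad \Psi(b)>\frac{b^2}{2J_1}. \tag{12}
$$

Indeed, the second inequality survives small changes of $x$ and $J_1$. We may lower $J_1$ slightly to make the first one strict. If $x$ is a corner, we then move it slightly toward the side with the smaller gain. Since $\Psi'=\Phi$, some $b_1<b$ has $J_1\Phi(b_1)>b_1$.

The function $f=(g')^{-\gamma}$ is upper semicontinuous. As it is not convex, there are points $x_1<x_2$ at which it is finite and between which it somewhere exceeds its chord $\ell$.

*Case 1: $g'(x)=0$ for some $x\in(x_1,x_2)$.* The gain is positive near $x_1$ and $x_2$, so $G_x>0$ outside $[x_1-x,\,x_2-x]$. Fix $b>x_2-x_1$. Then $\Psi(b)$ has a positive lower bound independent of $\kappa$, and (12) holds for large $J_1$.

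*Case 2: $f$ is finite on $[x_1,x_2]$.* For small $\eta>0$, the function $f(t)-\ell(t)-\eta(t-x_1)(x_2-t)$ attains a positive maximum at an interior point $x$. So a strictly concave parabola $\hat f\ge f$ touches $f$ at $x$.

Put $h=\hat f^{-1/\gamma}$ and $h_i=h^{(i)}(x)$. Then $g'\ge h$ near $x$ and $g'(x)=h_0$. The inequality $\hat f''<0$ reads

$$
h_0h_2>(1+\gamma)h_1^2=\frac{d+2}{d+\varepsilon}\,h_1^2 . \tag{13}
$$

Also $G_x(v)\ge h_0v^2/2+h_1v^3/6+h_2v^4/24+O(|v|^5)$. We use $\langle z^2\rangle=1/d$ and $\langle z^4\rangle=3/(d(d+2))$. For small $b$ and $|\alpha|\le b$, the expression minimized in $\Psi$ is at least

$$
\frac{h_0b^2}{2d}+\frac{h_2b^4}{8d(d+2)}+\frac{h_1b^2}{2d}\,\alpha+\frac12\Big(h_0+\frac1\kappa+O(b)\Big)\alpha^2+O(b^5).
$$

Choose $J_1=d/h_0$, so that $h_0+1/\kappa=h_0(d+\varepsilon)/d$. Completing the square in $\alpha$ gives

$$
\Psi(b)\ge\frac{b^2}{2J_1}+\frac{b^4}{8d}\left[\frac{h_2}{d+2}-\frac{h_1^2}{(d+\varepsilon)h_0}\right]+O(b^5).
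$$

The bracket is positive by (13), so (12) holds for small $b$. ∎

Now fix $\varepsilon>0$. Lemma 2 gives a nonempty open set of pairs $(J_1,C)$ for which the homogeneous state is stable and $u(b_1)<0$. By (9), $u$ has a largest zero, and $u'\ge0$ there. It remains to make this zero nondegenerate.

Bumps are the solutions with $b>0$ of

$$
N:=\big(a-C+J_1M_0/\varepsilon,\ \ b-J_1M_1\big)=0 .
$$

Equivalently, $(J_1,C)=\Theta(a,b):=\big(1/S,\ a+M_0/(\varepsilon S)\big)$. Since $S=M_1/b$, the map $\Theta$ is $C^1$ on the open planar set $\{b>0,\ S>0\}$. By Sard's theorem, we can choose $(J_1,C)$ in our open set to be a regular value of $\Theta$.

Differentiating the identity $N(a,b,\Theta(a,b))=0$ gives $\partial_{(a,b)}N=-(\partial_{(J_1,C)}N)\,\Theta'$. We have $\det\partial_{(J_1,C)}N=-M_1\ne0$. So $\det\partial_{(a,b)}N=(1+\kappa w_0)\,b\,u'$ is nonzero at every bump. The largest zero of $u$ is therefore a stable bump. ∎

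### Proof of Theorem 1(b) and (c)

For (b) we use the high-gain argument of [5, 6]. After shifting $C$, we may assume $g(-\infty)=0$. Let $g_\infty=g(+\infty)$ and $C=\lambda c$.

As $\lambda\to\infty$, the functions $\lambda g'(\lambda\,\cdot)$ have integral $g_\infty$ and tend to zero uniformly away from $0$. Consider a point where $m_1>0$ and $t=-(c+j_0m_0)/(j_1m_1)$ lies in $(-1,1)$. Near it, the right side of (5) converges in $C^1$ to

$$
-m_k+g_\infty\int_t^1z^k\varrho(z)\,dz .
$$

Put $q(t)=j_0+j_1t^2-j_1(1-t^2)/(d-1)$. We have $\int_t^1z\varrho\,dz=\varrho(t)(1-t^2)/(d-1)$. It follows that the limit system has an equilibrium with edge $t$ when

$$
c=-g_\infty\int_t^1q\varrho\,dz .
$$

Its eigenvalues are $-1$ and $(d-1)q(t)/(j_1(1-t^2))$.

The function $q$ increases on $[0,1]$, and $q(0)<0<q(1)$. For $t$ slightly below its root, both $q(t)$ and $c$ are negative. The limiting bump is then stable, and it persists for large $\lambda$. Since $c<0$, the right side of (5) converges in $C^1$ to $-m_k$ near the origin. This gives a stable homogeneous state.

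For (c), both couplings are positive, so $\Gamma\,\mathrm{diag}(J_0,J_1)$ is similar to a symmetric matrix with diagonal entry $J_0w_0$. At a bump,

$$
J_0w_0\ge \frac{J_1w_0}{d-1}>J_1S=1 .
$$

Hence (6) has a positive eigenvalue. ∎

### Proof of Corollary 1

If $g'$ is log-concave, then $(g')^{-\gamma}=\exp(-\gamma\log g')$ is convex. Gaussian convolution preserves log-concavity [19]. This proves (i).

A convex function is continuous in the interior of the set where it is finite, which gives the first statement of (ii). For the second, suppose that $g$ is not convex but $(g')^{-\gamma}$ is. Then $(g')^{-\gamma}$ increases somewhere, so it grows at least linearly. Hence

$$
g'(x)=O(x^{-1/\gamma})\quad\text{as }x\to\infty . \tag{14}
$$

Since $\gamma<1$, $g$ is bounded. ∎

### Proof of Theorem 2

Let $\Delta=V_t-V_r$ and measure $x$ from $(V_t+V_r)/2$. Siegert's formula [20], in the integral form used in [21], reads $g_\sigma=1/(\tau_mT_0)$, where

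$$
T_k(x)=\int_0^\infty s^ke^{-xs}\rho(s)\,ds,\qquad \rho(s)=e^{-\sigma^2s^2/2}\,\frac{2\sinh(\Delta s/2)}{s}.
$$

Thus $g_\sigma'=T_1/(\tau_mT_0^2)>0$.

Suppose $\sigma\ge\sigma_c$. From $\sinh t/t=\prod_{n\ge1}(1+t^2/(n\pi)^2)$ we get $(\log(\sinh t/t))''\le\sum_n2/(n\pi)^2=1/3$. Therefore

$$
(\log\rho)''\le\Delta^2/12-\sigma^2\le0 .
$$

Let $\mu$, $v$ and $\mu_3$ be the mean, variance and third central moment of the density proportional to $e^{-xs}\rho(s)$ on $s>0$. Every log-concave probability density on the line satisfies $\mu_3\le2v^{3/2}$ [22, Lemma 2]. We have $(\log T_0)''=v$ and $(\log T_1)''=v+\mu_3/\mu-v^2/\mu^2$. Hence

$$
(\log g_\sigma')''=-v+\frac{\mu_3}{\mu}-\frac{v^2}{\mu^2}\le-v\Big(1-\frac{\sqrt v}{\mu}\Big)^2\le0 .
$$

Suppose $\sigma<\sigma_c$. Near $0$ we have $\rho(s)=\Delta\big(1+\tfrac12(\sigma_c^2-\sigma^2)s^2+O(s^4)\big)$. Watson's lemma gives

$$
\tau_m\Delta\,g_\sigma(x)=x-\frac{\sigma_c^2-\sigma^2}{x}+O(x^{-3})\qquad(x\to\infty).
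$$

So $g_\sigma$ approaches its asymptote from below and is not convex. If $(g_\sigma')^{-\gamma}$ were convex for some $\gamma\le1$, then (14) would give $g_\sigma=O(\log x)$. This contradicts linear growth. The last claim of the theorem follows from Theorem 1(a). ∎

### Proof of Theorem 3

Let $\Phi_X$ be the function $\Phi$ of the case $\varepsilon=0$, for $g_X$ and a baseline input $x_X$. It is $C^1$ on $[0,\infty)$, with $\Phi_X'(0)=g_X'(x_X)/d>0$ and $0\le\Phi_X\le g_X(x_X)$. Let $\mathbf J_i$ be the matrix with rows $(J_i^{XE},-J_i^{XI})$. By assumption $\det\mathbf J_0>0$.

**Necessity in (a).** Suppose that there is balanced WM with $J_1^{EI}=0$. Let $x_X$ be the limiting homogeneous inputs. At the homogeneous state the first-harmonic block is triangular, so uniform stability gives $J_1^{EE}\Phi_E'(0)<1$.

The $a_X$ are bounded and $\mathbf J_0$ is invertible, so the two states have the same limiting mean rates. The limiting bump thus satisfies $J_1^{EE}\Phi_E(b)=b$ for some $b>0$.

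If $(g_E')^{-2/d}$ were convex, then (8) and Lemma 1 with $\varepsilon=0$ would give $b\,(\Phi_E/b)'=-D/w_0\le0$. Then $J_1^{EE}\Phi_E(b)<b$ for all $b>0$, a contradiction.

**Choice of parameters.** For the existence statements take $J_1^{II}=0$ and set

$$
F(b)=J_1^{EE}\Phi_E(b)-J_1^{EI}\,\Phi_I\big(J_1^{IE}\Phi_E(b)\big).
$$

We first arrange that $F'(0)<1$ and $F(b_1)>b_1$ for some $b_1>0$. In (a), take $J_1^{EI}=J_1^{IE}=0$ and any $x_I$, and apply Lemma 2. In (b), proceed in three steps:

1. Choose $J_1^{EE}$ and $b_1$ with $J_1^{EE}\Phi_E(b_1)>b_1$.
2. Choose $J_1^{EI}>0$ so small that $J_1^{EE}\Phi_E(b_1)-J_1^{EI}g_I(x_I)>b_1$.
3. Choose $J_1^{IE}$ so large that $F'(0)<1$.

By Sard's theorem, we can multiply $J_1^{EE}$ and $J_1^{EI}$ by a common factor near $1$ so that $1$ is a regular value of $F(b)/b$. Since $F$ is bounded, there is then $b_*>0$ with $F(b_*)=b_*$ and $F'(b_*)<1$. Finally, set $C_X=J_0^{XI}g_I(x_I)-J_0^{XE}g_E(x_E)$.

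**Existence at large $K$.** We look for steady states with $\mathbf b_X=b_Xe$. With vectors indexed by population, the equations are

$$
C+\mathbf J_0M_0=K^{-1/2}a,\qquad b=\mathbf J_1M_1 .
$$

At $K^{-1/2}=0$ they have solutions with $b_E=0$ and with $b_E=b_*$. At each, the $a$-block of the Jacobian is $\mathbf J_0\,\mathrm{diag}(w_0^X)$, which is invertible. Its Schur complement is $\mathrm{Id}-\mathbf J_1\mathrm{diag}(\Phi_X')$, with determinant $1-F'(b_E)>0$. The implicit function theorem continues both solutions to large $K$. The first remains homogeneous, by symmetry and local uniqueness.

**Stability.** For perturbations of the means and of the first harmonics along $e$, use the variables $\delta m_0^X$ and $\delta m_1^X-(w_1^X/w_0^X)\,\delta m_0^X$. The terms in $\delta a_X$ cancel from the equations for the second pair. The Jacobian becomes

$$
\begin{pmatrix}\sqrt K\,(P+o(1))&O(1)\\O(1)&Q+o(1)\end{pmatrix},
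$$

where

$$
P=\mathrm{diag}(w_0^X/\tau_X)\,\mathbf J_0,\qquad Q=\mathrm{diag}(1/\tau_X)\big(\mathrm{diag}(\Phi_X')\,\mathbf J_1-\mathrm{Id}\big).
$$

At both states $\det P>0$ and $\det Q=(1-F'(b_E))/(\tau_E\tau_I)>0$. The $II$ entries of $P$ and $Q$ are negative multiples of $1/\tau_I$. So for small $\tau_I/\tau_E$ both traces are negative, and both matrices are stable.

After division by $\sqrt K$, two eigenvalues of the Jacobian tend to those of $P$. Taking the Schur complement of the upper left block in the characteristic polynomial shows that the other two tend to those of $Q$.

Each direction orthogonal to $e$ contributes the block $\mathrm{diag}(1/\tau_X)(\mathrm{diag}(S_X)\mathbf J_1-\mathrm{Id})$. At the homogeneous state it tends to $Q$. At the bump one of its eigenvalues is zero, by rotation symmetry. The other equals the trace $(J_1^{EE}S_E-1)/\tau_E-1/\tau_I$, which has a negative limit for small $\tau_I/\tau_E$. ∎

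### Proof of Theorem 4

Let $(m_0^*,m_1^*)$ be the bump, with $m_1^*>0$. Convexity of $g$ gives $w_1\ge0$ for $b\ge0$. So on this half-plane $M_0$ and $M_1$ are nondecreasing in both arguments. If $J_0\ge0$, the quadrant $\{m_0\ge m_0^*,\ m_1\ge m_1^*\}$ is therefore forward invariant for every $I(t)\ge0$. The bump cannot be erased.

Let $J_0=-\kappa<0$, and apply a pulse of height $\Lambda$ and fixed duration $t_0$. Since $M_1=bS\le b\sup g'/d$, we have $m_1(t_0)\le B$ for a constant $B$ independent of $\Lambda$. Since $g$ lies above an affine function of positive slope, (5) gives $m_0(t_0)\to\infty$ as $\Lambda\to\infty$.

As $g$ is convex and bounded below, $g'(y)\to0$ as $y\to-\infty$. Choose $L>0$ so large that

$$
J_1g'(y)\le d/2\quad\text{and}\quad g(y)\le L/2\qquad\text{for all }y\le C-\kappa L+J_1B .
$$

After the pulse, as long as $m_0\ge L$ and $m_1\le B$, we have

$$
\tau\dot m_1\le-m_1/2,\qquad -m_0\le\tau\dot m_0\le-m_0/2 .
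$$

For large $\Lambda$, $m_0$ therefore falls to $L$. At that time $m_1\le B\sqrt{L/m_0(t_0)}$, which tends to zero as $\Lambda\to\infty$.

On the line $m_1=0$ every solution converges to the unique homogeneous state. That state is stable, so its basin of attraction is open and contains $(L,0)$. For large $\Lambda$ the trajectory enters this basin. ∎
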